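\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\w}{\mathrm{w}}

\title{A Short Convergence Proof for Strategic Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5.5pt}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Chen, Chen and Li \cite{ccl} for strategic policy gradient, a method for learning treatment policies when agents respond to them. We give a short proof that concentrates a scalar, the gain of each step, in place of the gradient vector. It needs neither concavity nor a union bound over epochs, and it keeps the original constants and the full range of learning rates. The theorem cannot be proved in its entirety as printed: its bound on the gradient bias is false, and so is its estimation rate under deployed policies. We give counterexamples, prove the bias and convergence bounds with corrected definitions of the two estimation errors, and prove the $n^{-1/4}$ rate under the training distribution. The convergence inequality exactly as printed, for an unconstrained parameter, has a two-line proof, because its hypotheses force the policy value to be constant.
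\end{abstract}

\section{Introduction}

When agents adapt to a published policy, the policy changes the distribution on which it is evaluated. A gradient method must then differentiate through the agents' response. Chen, Chen and Li \cite{ccl} do this by fitting a differentiable behavior model during a warm-up stage and inserting it into the policy gradient. Their main result, Theorem~1 of \cite{ccl}, bounds the smallest gradient norm along the resulting trajectory. We call it the \emph{printed theorem}.

The proof in \cite{ccl} concentrates the gradient vector in each epoch, combines the resulting events, and carries the error through an ascent inequality. It omits the cross term between the noise and the gradient. It also bounds an error in derivatives by an error in function values, and a weighted error by a signed mean. Our objective is a proof that is both shorter and complete.

\subsection{Our work}

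Smoothness bounds the increase of the policy value in one step from below by a quadratic in the gradient estimate, which we call the \textbf{gain}. The gains have a bounded sum, since the value is bounded. The mean of a gain is explicit, and one agent changes a gain by only $O(1/n)$. These three facts prove the convergence bound.

\textbf{Contributions.} The results are the following.
\begin{enumerate}
\item We prove the convergence bound and the bias bound \textbf{without concavity}, with the printed formulas and corrected error measures. We also prove the printed estimation rate under the training distribution (Theorem~\ref{thm}).
\item For an unconstrained parameter, we prove the convergence inequality \textbf{exactly as printed}, with probability one (Proposition~\ref{prop:literal}).
\item We show that the remaining printed assertions are \textbf{false}, and that neither correction can be omitted (Proposition~\ref{prop:false}).
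\item Under an additional coverage condition, we recover the overall order $n^{-1/4}$ (Proposition~\ref{prop:rate}).
\end{enumerate}

\subsection{Related works}

\textbf{Performative Prediction.} The framework comes from \cite{perdomo}. Convergence to an approximate critical point with an estimated distribution map is studied in \cite{izzo}, and for wider parametric families in \cite{hamaguchi}. Both use finite differences. The model, algorithm and target bounds in this paper are those of \cite{ccl}, as is the splitting of the bias into a treatment-effect part and a behavior part. We know of no other proof of their theorem.

\textbf{Stochastic Gradient Methods.} Telescoping the smoothness inequality is standard \cite{ghadimi}, and our formula for the mean gain is the usual computation for biased gradients \cite{ajalloeian}. Iterating conditional moment generating functions is also standard; see \cite{liu}. A recent short analysis of batched updates \cite{zhu} uses vector concentration, a union bound and Young's inequality. For an $l$-smooth objective, it treats unbiased gradients and learning rates up to $1/(2l)$, and its noise term does not shrink with the learning rate. It therefore does not give the bound sought here.

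\textbf{Nonparametric Estimation.} We take from van de Geer \cite{geer} the idea of replacing the log-likelihood ratio by a bounded transform when the model is convex. Derivative estimation with kernels is treated in \cite{fischer,liuli}. For derivatives we need only the classical difference-quotient argument behind the Landau--Kolmogorov inequality.

\section{Problem Setup}

\subsection{Multi-period setting}

An agent reports $x=(u,v)$. The manipulatable feature $u$ lies in a finite set $\mathcal U$ of size $m$, and the law of the fixed feature $v$ does not depend on the policy. A policy treats the agent with probability $\pi_\theta(x)$, which is differentiable in $\theta$. The agent responds to the evaluation vector
\[
\zeta=(\pi_\theta(u',v))_{u'\in\mathcal U}\in\Omega=[0,1]^m
\]
by drawing $u$ from $p(\cdot\mid\zeta)$. We write $\E_\theta$ for expectation under the resulting law of $(u,v,\zeta)$. With $\tau$ the conditional average treatment effect (CATE), the policy value is
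\begin{equation}\label{eq:value}
V(\theta)=\E_v\sum_{u}p(u\mid\zeta)\,\pi_\theta(u,v)\,\tau(u,v).
\end{equation}
The parameter ranges over an open convex set $\Theta\subseteq\R^d$ that contains the iterates. The updates in \cite{ccl} are unconstrained, which corresponds to $\Theta=\R^d$.

\subsection{Strategic policy gradient}

Let $J=\partial\zeta/\partial\theta$. For a function $f$ and a conditional law $r$, put
\[
g_\theta(x;f,r)=f(x)\left(\nabla_\theta\pi_\theta(x)+\pi_\theta(x)\,J^\top\frac{\nabla_\zeta r(u\mid\zeta)}{r(u\mid\zeta)}\right).
\]
Under the bounds assumed below we may differentiate \eqref{eq:value} inside the expectation. This gives the score-function formula $\nabla V(\theta)=\E_\theta\, g_\theta(x;\tau,p)$ \cite{williams}.

The warm-up stage produces estimates $\hat\tau$ of $\tau$ and $q$ of $p$, and a starting point $\theta_1$. In each later epoch $t=1,\dots,T$, a fresh sample of $n$ independent agents responds to $\pi_{\theta_t}$, and
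\[
\theta_{t+1}=\theta_t+\eta\hat g_t,\qquad \hat g_t=\frac1n\sum_{i=1}^n g_{\theta_t}(x_{t,i};\hat\tau,q).
\]
We write $V_t=V(\theta_t)$ and $\nabla V_t=\nabla V(\theta_t)$, and $\E_t$ for expectation given everything before epoch $t$.

\section{Theoretical Analysis}

\subsection{Overview}

Our only concentration tool is the scalar bounded-differences inequality \cite{mcdiarmid}; see \cite[Theorem 6.2]{blm} and its proof.

\begin{lemma}[Bounded differences]\label{lem}
Let $F$ be a function of $n$ independent variables that changes by at most $D/n$ when one variable changes. Then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2D^2/(8n)}$ for all $\lambda\in\R$. In particular, $F\le\E F+D\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{lemma}

As in \cite{ccl}, the behavior model lies in a reproducing kernel Hilbert space (RKHS).

\begin{assumption}[Realizability]\label{a:real}
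Each of $p(u\mid\cdot)$ and $q(u\mid\cdot)$ belongs to an RKHS $\cH$ with kernel $K\in C^4(\Omega\times\Omega)$.
\end{assumption}

For such a kernel, $\cH$ embeds boundedly in $C^2(\Omega)$, and $\partial_if(\zeta)=\langle f,\partial_{\zeta_i}K(\zeta,\cdot)\rangle_\cH$ for $f\in\cH$ \cite[Theorem 1]{zhou}. For a conditional law $r$ we set $\|r\|_\cH^2=\sum_u\|r(u\mid\cdot)\|_\cH^2$.

\subsection{Convergence guarantee}

We keep the uniform bounds of \cite{ccl} and drop concavity.

\begin{assumption}[Technical assumptions]\label{a:tech}
The gradient of $V$ is $l$-Lipschitz. For positive constants and all arguments,
\begin{gather*}
\|K(\zeta,\cdot)\|_\cH\le R,\qquad \|\partial_{\zeta_i}K(\zeta,\cdot)\|_\cH\le G_K,\qquad p,q\ge\iota,\\
\|\nabla_\zeta p\|\le G_p,\qquad \|\nabla_\theta\pi_\theta\|\le G_\pi,\qquad |\tau|\le B_\tau.
\end{gather*}
\end{assumption}

The proof in \cite{ccl} also takes the warm-up sample to be i.i.d., bounds $\hat\tau$ by $B_\tau$, and applies to $q$ the bounds of \cite{bach} for empirical risk minimizers. We make these conventions explicit.

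\begin{assumption}[Warm-up]\label{a:warm}
The warm-up data are $n$ independent draws from a mixture $\cD_\w$ of the laws induced by policies. We have $|\hat\tau|\le B_\tau$. For some $\rho\ge\|p\|_\cH$, the model $q$ minimizes the empirical cross-entropy over
\[
\cQ=\Big\{r\in\cH^m:\ \textstyle\sum_u r(u\mid\cdot)=1,\ r\ge\iota,\ \|r\|_\cH\le\rho\Big\}.
\]
\end{assumption}

Write $\E_\w$ for expectation under $\cD_\w$. The printed theorem measures the estimation errors by
\[
\epsilon_\tau=|\E_\w[\hat\tau-\tau]|,\qquad \epsilon=\max_{t\le T}\E_{\theta_t}|q-p|.
\]
Our two corrections move the absolute value inside the first expectation and add the derivative error to the second quantity:
\begin{equation}\label{eq:errors}
\bar\epsilon_\tau=\E_\w|\hat\tau-\tau|,\qquad
\bar\epsilon=\max\left\{\epsilon,\ \max_{t\le T}\frac{\E_{\theta_t}\|\nabla_\zeta(q-p)\|}{G_K\sqrt m}\right\}.
\end{equation}
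The reproducing formulas give $\bar\epsilon\le\max\{1,R\}\,\|q-p\|_\cH$. Apart from the bars, the following constants are the printed ones:
\begin{align}
G_V&=G_\pi B_\tau+B_\tau\frac{G_pG_\pi\sqrt m}{\iota},\notag\\
G_E&=\bar\epsilon_\tau G_\pi\frac{1+G_p\sqrt m}{\iota}
+\bar\epsilon B_\tau\left(\frac{G_p}{\iota^2}+\frac{G_K\sqrt m}{\iota}\right)G_\pi\sqrt m.\label{eq:GE}
\end{align}
The concentration constant $\kappa$ is unspecified in \cite{ccl}. We take
\[
M=B_\tau G_\pi\left(1+\frac{mG_K\rho}{\iota}\right),\qquad
\kappa^2=2M^2+\frac{M^2(G_V+2M)^2}{l\,\iota B_\tau},
\]
which does not involve $n$, $T$, $\eta$ or $d$.

\begin{theorem}[Convergence of strategic policy gradient]\label{thm}
Let Assumptions~\ref{a:real}--\ref{a:warm} hold, and let $0<\eta<2/l$, $0<\delta_1\le1/2$ and $0<\delta_2<1$.
\begin{enumerate}
\item[(a)] For every $t\le T$, we have $\|\nabla V_t\|\le G_V$ and $\|\E_t\hat g_t-\nabla V_t\|\le G_E$.
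\item[(b)] Given the warm-up data, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:main}
\min_{1\le t\le T}\|\nabla V_t\|^2\le
\frac{\frac2TB_\tau+|l\eta^2-\eta|G_VG_E+\frac{l\eta^2}2G_E^2+\frac{l\eta^2\kappa^2\log(1/\delta_1)}{2n}}{\eta-\frac{l\eta^2}2}.
\end{equation}
\item[(c)] With probability at least $1-\delta_2$, the error $\epsilon_\w=\E_\w|q-p|$ satisfies
\begin{equation}\label{eq:rate}
\epsilon_\w\le2n^{-1/4}\left(\sqrt{R\rho/\iota}+\sqrt[4]{2\log(1/\delta_2)}\right).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Parts (a) and (b) hold for any $q\in\cQ$, however it is trained. For $\rho$ of order $\|p\|_\cH$, the right side of \eqref{eq:rate} is the printed rate.

The printed confidence level for \eqref{eq:main} is $1-T\delta_1\delta_2$. Part (b) is at least as strong when $T\delta_2\ge1$. For smaller $\delta_2$, apply it with $\delta_1\delta_2$ in place of $\delta_1$. This reaches the printed level and multiplies $\kappa^2$ by at most $\log_2(2/\delta_2)$.

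\section{Necessity of the Corrections}

\subsection{Discussion on the printed theorem}

Let $G_E^\circ$ be \eqref{eq:GE} with $\epsilon_\tau,\epsilon$ in place of $\bar\epsilon_\tau,\bar\epsilon$. The printed theorem assumes in addition that $V$ is concave, and it makes four assertions: the gradient is bounded by $G_V$; inequality \eqref{eq:main} holds with $G_E^\circ$; the bias is bounded by $G_E^\circ$; and $\epsilon$ has the rate in \eqref{eq:rate}. The first two follow at once.

\begin{proposition}\label{prop:literal}
Suppose that Assumption~\ref{a:tech} holds and $V$ is concave on $\Theta=\R^d$. Then $\nabla V\equiv0$. Hence $\|\nabla V\|\le G_V$, and \eqref{eq:main} with $G_E^\circ$ holds surely, for all $0<\eta<2/l$, all $\delta_1\in(0,1)$ and all $\kappa$.
\end{proposition}

The proof is in Appendix~\ref{app:literal}. Thus an informative theorem must drop concavity or restrict $\Theta$, and Theorem~\ref{thm} allows both. The other two printed assertions are false, and restricting $\Theta$ does not remove the need for \eqref{eq:errors}.

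\begin{proposition}\label{prop:false}
Each of the following occurs under Assumptions~\ref{a:real}--\ref{a:warm} with $V$ concave. Limits are in probability as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\Theta=\R$, $q=p$ and $G_E^\circ=0$, but the bias of $\hat g_1$ equals $1$.
\item[(b)] $\Theta=\R$ and $\hat\tau=\tau$. For $T=1$, $G_E^\circ\to0$ while the bias tends to $1/2$. For $T=2$, $\epsilon\to1/16$.
\item[(c)] $\Theta$ is an interval and $G_E^\circ\to0$, but $\|\nabla V_t\|\ge1/2$ for all $t$. Hence, for any sufficiently large fixed $T$, inequality \eqref{eq:main} with $G_E^\circ$ fails with probability tending to one. There is such an instance with $q=p$, and another with $\hat\tau=\tau$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:false}. They use two facts. Errors of opposite signs cancel in $\epsilon_\tau$. Also, the bound $p\ge\iota$ gives overlap in $(u,v)$ but not in $\zeta$, so the warm-up data may say nothing about $\nabla_\zeta p$.

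\subsection{Recover the rate with coverage}

If the warm-up stage explores $\Omega$, the training error does control $\bar\epsilon$.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm}, suppose that $\zeta$ has a density at least $c>0$ on $\Omega$ under $\cD_\w$, and a density at most $C$ under each deployed policy. Then $\bar\epsilon=O(\sqrt{\epsilon_\w})$, and with probability at least $1-\delta_1-\delta_2$,
\[
\min_{1\le t\le T}\|\nabla V_t\|^2=O\left(\frac1T+\bar\epsilon_\tau^{\,2}+\Big(\frac{1+\log(1/\delta_2)}{n}\Big)^{1/4}+\frac{\log(1/\delta_1)}n\right).
\]
The implied constants depend only on $c,C,m,K,\eta$ and the constants in the assumptions.
\end{proposition}

The proof is in Appendix~\ref{app:rate}. For each fixed $\eta\ne1/l$, the behavior model thus contributes the order $n^{-1/4}$ that the printed theorem asserts. At $\eta=1/l$ the printed formula would give $n^{-1/2}$, which we do not claim.

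\section{Conclusion}

The convergence bound for strategic policy gradient follows from the sum, the mean and the bounded differences of the one-step gains. Concavity plays no role in this argument. What the guarantee needs from the warm-up stage is a small absolute CATE error and a behavior model whose values and derivatives are accurate at the deployed policies.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\textbf{Proof of (a).} Since $\|J\|\le G_\pi\sqrt m$, for any $f$ we have
\[
p\,\|g_\theta(x;f,p)\|\le|f(x)|\,G_\pi(p+G_p\sqrt m).
\]
Taking $f=\tau$ and dividing by $p\ge\iota$ gives $\|\nabla V\|\le G_V$. The bias is the $\E_{\theta_t}$-mean of
\[
g_{\theta_t}(x;\hat\tau-\tau,p)+\hat\tau\,\pi_{\theta_t}J^\top\left(\frac{(p-q)\nabla_\zeta p}{pq}+\frac{\nabla_\zeta(q-p)}{q}\right).
\]
By the first display, the first summand contributes at most $G_\pi(1+G_p\sqrt m)\,\E_v\sum_u|\hat\tau-\tau|$. The last expectation is at most $\bar\epsilon_\tau/\iota$, because under $\cD_\w$ each $u$ has probability at least $\iota$ given $v$. This is the first term of \eqref{eq:GE}. By \eqref{eq:errors}, the second summand contributes at most the second term. \hfill\qedsymbol

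\textbf{Proof of (b).} Put $a_t=\nabla V_t$ and $L=\log(1/\delta_1)\ge1/2$, and define the gain
\[
F_t=\langle a_t,\hat g_t\rangle-\frac{l\eta}2\|\hat g_t\|^2.
\]
Since $\|\nabla_\zeta q\|\le G_K\rho\sqrt m$, each of the $n$ vectors averaged in $\hat g_t$ has norm at most $M$.

\emph{The sum.} Smoothness gives $\eta F_t\le V_{t+1}-V_t$. In \eqref{eq:value}, the weights of $\tau(u,v)$ under two policies differ by $|p\pi-p'\pi'|\le\max\{p,p'\}\le p+p'-\iota$. Summing over $u$, we obtain
\begin{equation}\label{eq:sum}
\eta\sum_tF_t\le V_{T+1}-V_1\le(2-\iota)B_\tau.
\end{equation}

\emph{The mean.} Write $\E_t\hat g_t=a_t+b_t$, so that $\|b_t\|\le G_E$ by (a). Independence gives $\E_t\|\hat g_t\|^2\le\|a_t+b_t\|^2+M^2/n$. Expanding the square,
\begin{equation}\label{eq:mean}
\E_tF_t\ge\Big(1-\frac{l\eta}2\Big)\|a_t\|^2-|1-l\eta|\,\|a_t\|G_E-\frac{l\eta}2\Big(G_E^2+\frac{M^2}n\Big).
\end{equation}

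\emph{The deviation.} Changing one agent moves $\hat g_t$ by at most $2M/n$. As $l\eta<2$, it moves $F_t$ by at most $D/n$, where $D=2M(G_V+2M)$. Let $S=\sum_t(\E_tF_t-F_t)$. Applying Lemma~\ref{lem} conditionally in each epoch gives $\E e^{\lambda S}\le e^{T\lambda^2D^2/(8n)}$. By Markov's inequality with $\lambda=\eta L/(\iota B_\tau)$, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:dev}
\eta S\le\frac{\eta L}{\lambda}+\frac{\eta\lambda TD^2}{8n}=\iota B_\tau+\frac{T\eta^2D^2L}{8\iota B_\tau n}.
\end{equation}

Add \eqref{eq:sum} and \eqref{eq:dev}, insert \eqref{eq:mean}, and divide by $T$. With $A=(\frac1T\sum_t\|a_t\|^2)^{1/2}$, which is at least $\frac1T\sum_t\|a_t\|$, and with $M^2\le2M^2L$, we get
\begin{equation}\label{eq:avg}
\Big(\eta-\frac{l\eta^2}2\Big)A^2\le\frac{2B_\tau}T+|l\eta^2-\eta|AG_E+\frac{l\eta^2}2G_E^2+\frac{l\eta^2\kappa^2L}{2n}.
\end{equation}
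Since $\min_t\|a_t\|\le A\le G_V$, this implies \eqref{eq:main}. \hfill\qedsymbol

\textbf{Proof of (c).} Write $P$ for $\E_\w$ and $P_n$ for the warm-up sample mean. For $r\in\cQ$, let $\phi_r=(p-r)/(p+r)\in[-1,1]$. The set $\cQ$ is convex and contains $p$, so first-order optimality of $q$ in the direction $p-q$ gives $P_n(p/q-1)\le0$. Since $\phi_q\le(p/q-1)/2$, we have $P_n\phi_q\le0$. On the other hand, $\sum_u(p-q)=0$ and $p(p+q)\le2$ give
\[
\sum_up\,\phi_q=\frac12\sum_u\frac{(p-q)^2}{p+q}\ge\frac14\sum_up\,(p-q)^2.
\]
By Jensen's inequality, therefore,
\[
\epsilon_\w^2/4\le P\phi_q\le Z:=\sup_{r\in\cQ}(P-P_n)\phi_r.
\]
Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{ssbd} state that if $\phi_r$ is at each point a $\gamma$-Lipschitz function of the value of $r$, then
\[
\E Z\le2\gamma\,\E\sup_{r\in\cQ}\frac1n\sum_i\sigma_i\,r(u_i\mid\zeta_i),
\]
where the $\sigma_i$ are independent uniform signs. Here $\gamma=1/(2\iota)$ works, because $2p/(p+r)^2\le1/(2r)$. Each evaluation is $r(u_i\mid\zeta_i)=\langle r,k_i\rangle$ for some $k_i\in\cH^m$ of norm at most $R$. So the last expectation is at most $\rho\,\E\|\frac1n\sum_i\sigma_ik_i\|\le\rho R/\sqrt n$. Lemma~\ref{lem} with $D=2$ now gives
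\[
Z\le\frac{R\rho/\iota+\sqrt{2\log(1/\delta_2)}}{\sqrt n}
\]
with probability at least $1-\delta_2$. Taking square roots proves \eqref{eq:rate}. \hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:literal}}\label{app:literal}

\textbf{Proof.} For all $s>0$, concavity gives $-B_\tau\le V(\theta-s\nabla V(\theta))\le V(\theta)-s\|\nabla V(\theta)\|^2$, so $\nabla V(\theta)=0$. The right side of \eqref{eq:main} with $G_E^\circ$ is nonnegative. \hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

\textbf{Proof.} Let $\mathcal U=\{0,1\}$, and collect all warm-up data at $\theta_1=0$. Fix a smooth, compactly supported $\psi:\R\to[-\frac12,\frac12]$ with $\psi(\theta)=\theta$ on $I=(-\frac14,\frac14)$. In every instance below, $V$ is affine on $\Theta$, so it is concave and we may take $l=1$. The other uniform bounds hold with constants independent of $n$.

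\emph{The CATE error.} Let $v=\pm1$ be uniform and $\pi_\theta(u,v)=\frac12+v\psi(\theta)$. Take $K\equiv1$, $\iota=\frac12$ and $\rho=1$, so that $q=p\equiv\frac12$. In both cases below, $\epsilon_\tau=\epsilon=0$, and so $G_E^\circ=0$.
\begin{itemize}
\item Let $\Theta=\R$, $\tau=0$ and $\hat\tau=v$. Then $V\equiv0$ and $\hat g_1=1$. This proves (a).
\item Let $\Theta=I$, $\tau=v$ and $\hat\tau=0$. Then $V(\theta)=\theta$ and $\hat g_t=0$ for all $t$. This proves (c) with $q=p$.
\end{itemize}

\emph{The behavior error.} Let $v$ be constant, $\hat\tau=\tau=u$, $\pi_\theta(1)=1$ and $\pi_\theta(0)=\frac12+\psi(\theta)$. Then $V(\theta)=p(1\mid\zeta)$. Put $y=\zeta_0-\frac12$ and $K(\zeta,\zeta')=1+yy'$. The space $\cH$ consists of the functions $\alpha+\beta y$, with squared norm $\alpha^2+\beta^2$. Take $\iota=\frac18$ and $\rho=2$.

Let $\bar u$ be the warm-up frequency of $u=1$, clipped to $[\frac18,\frac78]$. All warm-up points have $y=0$, so every $q\in\cQ$ with $q(1\mid\zeta)=\bar u+\beta y$ minimizes the cross-entropy. In both cases below, $\bar u\to\frac12$.
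\begin{itemize}
\item Let $\Theta=\R$ and $p\equiv\frac12$, so that $V$ is constant. On the event $|\bar u-\frac12|\le\frac18$, whose probability tends to one, we may take $\beta=\frac12$. The error at $\theta_1$ is $|\bar u-\frac12|\to0$, whereas $\E_1\hat g_1=1/(4\bar u)\to\frac12$. With $\eta=\frac14$ we have $\theta_2\to\frac18$, so the error at $\theta_2$ tends to $\frac1{16}$. This proves (b).
\item Let $\Theta=I$, $p(1\mid\zeta)=(1+y)/2$ and $\beta=0$. Then $V(\theta)=(1+\theta)/2$, while $\hat g_t=0$ and $\theta_t=0$ for all $t$. Hence $\epsilon=|\bar u-\frac12|\to0$. This proves (c) with $\hat\tau=\tau$. \hfill\qedsymbol
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\textbf{Proof.} Fix $u$, let $f=q(u\mid\cdot)-p(u\mid\cdot)$, and write $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. The lower density bound gives $\|f\|_1\le\epsilon_\w/(c\iota)$. Since $\|f\|_\cH\le2\rho$, we have $|\partial_i^2f|\le\Lambda$ for a constant $\Lambda$ depending only on $K$ and $\rho$. For $0<h\le\frac12$, Taylor's formula gives
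\[
|\partial_if(\zeta)|\le\frac{|f(\zeta)|+|f(\zeta\pm he_i)|}{h}+\frac{\Lambda h}2,
\]
where the sign is $+$ if $\zeta_i\le\frac12$ and $-$ otherwise. Integrating, $\|\partial_if\|_1\le3\|f\|_1/h+\Lambda h/2$. As $\epsilon_\w\le1$, we may take $h=\sqrt{\epsilon_\w}/2$, or let $h\to0$ if $\epsilon_\w=0$. Summing over $u$ and $i$ and using the upper density bound yields $\bar\epsilon=O(\sqrt{\epsilon_\w})$. Hence $G_E^2=O(\bar\epsilon_\tau^{\,2}+\epsilon_\w)$.

Solving the quadratic inequality \eqref{eq:avg} for $A$ gives $A^2=O(1/T+G_E^2+\log(1/\delta_1)/n)$. Inequalities \eqref{eq:avg} and \eqref{eq:rate} hold together with probability at least $1-\delta_1-\delta_2$, and the claim follows. \hfill\qedsymbol

\end{document}
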